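\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{\indent Theorem}
\newtheorem{lem}{\indent Lemma}
\newtheorem{prop}{\indent Proposition}
\newtheorem{cor}{\indent Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\st}{^\star}
\newcommand{\fdr}{\mathrm{fdr}}
\newcommand{\fdrhat}{\widehat{\mathrm{fdr}}}
\renewcommand{\phi}{\varphi}

\title{When does a Dirichlet process mixture find the empirical null?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the exact posterior in the Gaussian two-groups model when the null mean, variance and proportion are all unknown and the non-null effects have a Dirichlet process prior. The true effects have a density on a compact interval, the base density is positive and Lipschitz there, and the variance prior has compact support. With a fixed base measure, the posterior is inconsistent if the prior density of the null proportion has a positive limit at zero. If that limit is infinite, the Bayes test rejects almost every hypothesis. Suppose further that the effects fill finitely many intervals that avoid the null mean, with a density vanishing at most polynomially at their ends. Then the posterior is consistent if and only if the limit is zero. In that case all three null parameters are recovered at the rate $\exp\{-(G+o(1))\log n/\log\log n\}$, where $G$ is the value of a Green function, and the exponent $G$ is optimal. For such effects we also give an explicit criterion for consistency when the base measure moves with the null parameters.
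\end{abstract}

\section{Introduction}
\label{S:intro}

In large-scale multiple testing, z-scores $Z_1,\ldots,Z_n$ are commonly treated as a sample from the two-groups density
\[ f(z)=\pi f_0(z)+(1-\pi)f_1(z), \]
and a case is declared interesting when its local false discovery rate $\pi f_0(z)/f(z)$ is small. Efron (2004, 2008) showed that the conclusions can change completely when the theoretical null ${\sf N}(0,1)$ is replaced by an \emph{empirical null} $f_0={\sf N}(\mu,\sigma^2)$ fitted to the data. Much therefore depends on whether $(\pi,\mu,\sigma)$ can be learned.

Martin and Tokdar (2012) proved that these parameters are identifiable when $f_1$ is a location mixture of the null with an absolutely continuous mixing distribution. Their procedure, PRtest, imitates a hierarchical Dirichlet process analysis. They set the exact analysis aside, partly for its cost and partly because a Dirichlet process is discrete, so that it gives no mass to the model in which identifiability holds. This leaves a basic question. Does the exact posterior find the empirical null anyway? There are two ways for it to fail. It may attach the label ``null'' to the wrong atom of the mixing distribution. It may also break the null atom into pieces and compensate with a slightly smaller variance.

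The available theory does not decide between these outcomes. Contraction of the mixture density (Ghosal and van der Vaart 2001) or of the mixing distribution in Wasserstein distance (Nguyen 2013) does not control a single atom. Ghosal, Roy and Tang (2008) obtain consistency of the null proportion for p-values with a known uniform null. Bogdan, Ghosh and Tokdar (2008) use a Dirichlet process with a spike at a known location. Ascolani (2026) shows that each true atom is matched by one posterior atom when the true mixture is finite, and a recent preprint (arXiv:2612.13478) gives near-polynomial rates for the masses and centers of cells around the atoms of an infinite mixture. Outside the Bayesian framework, Cai and Jin (2010) find logarithmic minimax rates for the null parameters under smoothness conditions on the effects.

In this paper we show that the answer depends on the prior density $g$ of the null proportion near $\pi=0$, however large the true proportion is. We work on a compact parameter space with a positive Lipschitz base density. If the base measure is fixed and $g(0+)>0$, as for the uniform prior, the posterior is inconsistent at every true effect density. For effects separated from the null, in the sense of condition (S) below, we find the limit of the posterior. It is consistent exactly when $g(0+)=0$, and it then attains the optimal exponent in a rate faster than every power of $\log n$. Under (S) we also treat base measures that move with $(\mu,\sigma)$. There, when $g$ is of order $\pi^{a-1}$ near zero with $a\ge1$, consistency is decided by an inequality from potential theory, except in the case of equality.

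The proofs rest on a formula, accurate to a constant factor in every dimension, for the joint density of the moments of a Dirichlet process. We derive it from the matrix model of Killip and Nenciu (2004). The link between high-temperature beta ensembles and Dirichlet processes is due, for the classical ensembles, to Nakano, Trinh and Trinh (2026).

\section{Model specification}
\label{S:model}

Let $I$ be a compact interval. The z-scores are modeled as independent with density
\begin{equation}
\label{eq:model}
f_{P,\sigma}(z)=\int_I {\sf N}(z\mid u,\sigma^2)\,P(du),\qquad P=\pi\delta_\mu+(1-\pi)\Psi .
\end{equation}
The true values, marked by a star, satisfy $0<\pi\st<1$, with $\mu\st$ interior to $I$ and with $\Psi\st$ having a Lebesgue density $\psi\st$ on $I$. This is the identifiable model of Martin and Tokdar (2012), written on the scale of the data.

Under the prior $\Pi$, the four parameters are independent and distributed as follows.
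\begin{itemize}
\item $\pi$ has a positive continuous density $g$ on $(0,1)$, with a limit $g(0+)\in[0,\infty]$.
\item $\mu$ has a positive continuous density $\lambda$ on $I$.
\item $\sigma$ has a positive continuous density on a compact subinterval of $(0,\infty)$ with $\sigma\st$ in its interior.
\item $\Psi\sim{\sf DP}(\alpha,H)$, where $\alpha>0$ and $H$ has a positive Lipschitz density $h$ on $I$.
\end{itemize}
Write $Z=(Z_1,\ldots,Z_n)$. Limits of posterior quantities are in probability under the true density $f\st$. The posterior is \emph{consistent} if that of $(\pi,\mu,\sigma)$ converges to the point mass at the truth. It \emph{collapses} if $\Pi(\pi>\eta\mid Z)\to0$ for every $\eta>0$.

The positive results need the non-null effects to stay away from the null.
\begin{itemize}
\item[(S)] There is a finite union $E\subset I$ of nondegenerate compact intervals, with $\mu\st\notin E$, such that $\psi\st=0$ off $E$ and $\psi\st(u)\ge c\,\mathrm{dist}(u,\RR\setminus E)^\nu$ on $E$, for some $c>0$ and $\nu\ge0$.
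\end{itemize}
No smoothness of $\psi\st$ is required, and the prior makes no use of $E$. Let $\omega$ be the equilibrium measure of $E$, let $c_E$ be its logarithmic capacity, and let
\[ G(z)=\int\log|z-u|\,\omega(du)-\log c_E \]
be its Green function. This function is continuous, zero on $E$ and positive elsewhere. Put
\[ G_\star=G(\mu\st),\qquad e_n(t)=\exp\{-t\log n/\log\log n\}, \]
and, for $0<\delta<G_\star$,
\[ B_n(\delta)=\bigl\{|\pi-\pi\st|+|\mu-\mu\st|+|\sigma-\sigma\st|\le e_n(G_\star-\delta)\bigr\}. \]

\section{Dirichlet mixtures and the empirical null}
\label{S:fixed}

One choice of prior is especially simple. Let $\Pi_0$ have $\pi\sim{\sf Beta}(1,\alpha)$ and $\lambda=h$. By stick-breaking (Sethuraman 1994), $P$ itself is then ${\sf DP}(\alpha,H)$ and the null is a size-biased atom of $P$. That is, given $P$, we have $\mu\sim P$ and $\pi=P(\{\mu\})$. This remains true given $Z$, because the likelihood involves only $(P,\sigma)$. The posterior under $\Pi$ is the posterior under $\Pi_0$ reweighted by
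\begin{equation}
\label{eq:weight}
\Phi(\pi,\mu)=g(\pi)(1-\pi)^{1-\alpha}\lambda(\mu)/h(\mu).
\end{equation}
A discrete $P$ can imitate $\psi\st$ only with many small atoms. Together these carry mass $1-\pi\st$, and each of them competes for the null label. This gives the first result; see Appendix~C for the proofs of all the theorems.

\begin{thm}
\label{thm:negative}
Let $\psi\st$ be any density on $I$. If $g(0+)=\infty$, the posterior collapses. If $0<g(0+)<\infty$, there is a $c>0$ such that, for every $\eta>0$, $\Pi(\pi<\eta\mid Z)\ge c$ with probability tending to one.
\end{thm}

The converse is much harder, since one must show that the posterior keeps the true null atom in one piece although $\sigma$ is free.

\begin{thm}
\label{thm:main}
Assume {\rm(S)} and $g(0+)<\infty$, and set
\[ \vartheta=\frac{\pi\st\Phi(\pi\st,\mu\st)}{\pi\st\Phi(\pi\st,\mu\st)+(1-\pi\st)\,g(0+)\int(\lambda/h)\,\psi\st}. \]
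Then, for all $0<\delta<G_\star$ and $0<\eta<\pi\st$,
\[ \Pi\{B_n(\delta)\mid Z\}\to\vartheta\quad\text{and}\quad\Pi(\pi<\eta\mid Z)\to1-\vartheta. \]
With Theorem~\ref{thm:negative}, it follows that under {\rm(S)} the posterior is consistent if and only if $g(0+)=0$.
\end{thm}

The exponent $G_\star$ cannot be improved by any procedure, even one that knows $E$.

\begin{thm}
\label{thm:lower}
Assume {\rm(S)} and let $\delta>0$. For large $n$ there are parameters $(\pi_n,\mu_n,\sigma_n,\psi_n)$ with
\[ \pi_n-\pi\st=\mu_n-\mu\st=\sigma_n-\sigma\st=e_n(G_\star+\delta) \]
and $\psi_n=\{1+o(1)\}\psi\st$ uniformly, such that the total variation distance between the laws of $Z$ under these parameters and under the true ones tends to zero.
\end{thm}

The mechanism behind Theorem~\ref{thm:main} is as follows. The data determine about $\log n/\log\log n$ moments of $P$, up to a heat flow indexed by $\sigma^2$. Increasing $\sigma$ soon makes these moments incompatible with any positive measure. Decreasing $\sigma$ spreads the null atom and inflates the Hankel determinant of the moments, and the Dirichlet process penalizes this determinant through its inverse square. In the narrow range of $\sigma$ that remains, splitting the atom has exponentially small conditional prior probability.

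\section{Moving base measures and testing}
\label{S:moving}

It is natural to center the base measure at the null mean, as Martin and Tokdar (2012) do. So suppose now that, given $(\pi,\mu,\sigma)$, the base density of $\Psi$ is $h_{\mu,\sigma}$. We assume that $h_{\mu,\sigma}(u)$ is positive on $I$, jointly continuous, and Lipschitz in $u$ uniformly in $(\mu,\sigma)$. We also assume that $g(\pi)/\pi^{a-1}$ is bounded away from zero and infinity near $\pi=0$, for some $a\ge1$. Define
\begin{equation}
\label{eq:F}
\F(\mu)=\int\log h_{\mu,\sigma\st}\,d\omega-2\alpha\int_I G\,h_{\mu,\sigma\st}\,du,\qquad \F^\circ=\max_{\mu\in I}\{\F(\mu)-2aG(\mu)\}.
\end{equation}

\begin{thm}
\label{thm:moving}
Assume {\rm(S)} and let the prior be as just described.
\begin{itemize}
\item[\rm(a)] If $\F(\mu\st)>\F^\circ$, then $\Pi\{B_n(\delta)\mid Z\}\to1$ for all $0<\delta<G_\star$.
\item[\rm(b)] If $\F(\mu\st)<\F^\circ$, then the posterior collapses.
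\end{itemize}
\end{thm}

The criterion does not involve $\pi\st$, and it involves $\psi\st$ only through $E$. A fixed base measure gives $\F(\mu\st)=\F^\circ$, so Theorem~\ref{thm:main} describes a case of equality. The pull of the base density on a location parameter recalls the examples of Diaconis and Freedman (1986).

For testing, the posterior probability that case $i$ is null is $\fdrhat(Z_i)$, where
\[ \fdrhat(z)={\sf E}\{\pi\,{\sf N}(z\mid\mu,\sigma^2)/f_{P,\sigma}(z)\mid Z\}. \]
The Bayes test rejects case $i$ if $\fdrhat(Z_i)$ is below a fixed threshold in $(0,1)$. The oracle does the same with the true local false discovery rate $\fdr\st$.

\begin{cor}
\label{cor:test}
In the setting of Theorem~\ref{thm:main}, $\fdrhat\to\vartheta\,\fdr\st$ uniformly on compact sets. The same holds with $\vartheta=1$ in Theorem~\ref{thm:moving}{\rm(a)}, and with $\vartheta=0$ whenever the posterior collapses. If $\vartheta=1$, the fraction of cases on which the Bayes test and the oracle disagree tends to zero. If $\vartheta=0$, the fraction of cases rejected tends to one and the false discovery proportion tends to $\pi\st$.
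\end{cor}

\section{Examples}
\label{S:examples}

\subsection{A spike in the base measure}

Given $\mu$, let $P\sim{\sf DP}(\alpha_0,\pi_0\delta_\mu+(1-\pi_0)H)$, with $\alpha_0$, $\pi_0$ and $H$ fixed. This is the prior of Section~\ref{S:model} with $\alpha=\alpha_0(1-\pi_0)$ and $\pi\sim{\sf Beta}(\alpha_0\pi_0,\alpha)$. Under (S), the posterior is therefore consistent if and only if
\[ \alpha_0\pi_0>1. \]
It collapses for every $\psi\st$ if $\alpha_0\le1$, no matter how close $\pi_0$ is to one. This covers the conventional value $\alpha_0=1$, and also the value $2^{0.67}-1\approx0.59$ that corresponds to the first weight of PRtest.

If instead $\pi$ is uniform, $\alpha=1$ and $\lambda=h$, then $\vartheta=\pi\st$ under (S). The local false discovery rate is then asymptotically understated by the factor $\pi\st$.

\subsection{One-sided and two-sided effects}

Designs C2 and C4 of Martin and Tokdar (2012) have $\mu\st=0$, $\sigma\st=1$, and effects uniform on $E=[2,4]$ and $E=[-4,-2]\cup[2,4]$, respectively. Both satisfy (S). The optimal exponents are $G_\star=\log(3+\sqrt8)$ for C2 and $G_\star=\frac12\log3$ for C4.

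Now let $h_{\mu,\sigma}$ be the ${\sf N}(\mu,t^2\sigma^2)$ density truncated to an interval $I$ with the same midpoint as $E$. The first term of $\F$ in \eqref{eq:F} is an exponential family log-likelihood, so by symmetry it has a unique maximum at that midpoint.

In C2 the midpoint is $3$, and $G$ is a nondecreasing function of $y=|u-3|$. Under $h_{\mu,1}$, the variable $y$ has density proportional to $e^{-y^2/2t^2}\cosh\{y(\mu-3)/t^2\}$, so it is stochastically smallest at $\mu=3$. Hence $\F^\circ\ge\F(3)>\F(0)$, and the posterior collapses for every $\alpha$, $t$, $\pi\st$ and $a\ge1$.

In C4 the midpoint is $0$. At $\alpha=0$ the continuous function $\F(0)-\F(\mu)+2aG(\mu)$ is strictly positive on $I$. So the posterior is consistent for all sufficiently small $\alpha$.

\section{Discussion}
\label{S:discuss}

The concern that a discrete prior could undo identifiability is justified for standard priors. For separated effects there is a simple remedy: keep the base measure fixed and let the prior density of $\pi$ vanish at zero. The posterior then finds the empirical null with the optimal exponent, without being told where the effects lie.

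The results have three limitations. First, without (S) we prove only Theorem~\ref{thm:negative}. Our argument loses factors that are harmless when $G_\star>0$, and it does not settle consistency when the effects overlap the null. Second, the particular base density of Martin and Tokdar (2012) has moving endpoints and a zero at $\mu$, so it is not covered, and nothing here is a statement about the predictive recursion approximation. Third, the relevant scale $\log n/\log\log n$ grows slowly, so the limits need not describe moderate samples accurately.

\appendix

\section{Moments of a Dirichlet process}

Write $P(F)=\int F\,dP$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

Let $P$ be a probability measure on $I$ with infinite support and moments $m=(m_1,\ldots,m_{2N})$. Let $Q_j$ and $p_j$ be its monic and orthonormal orthogonal polynomials, and set
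\[ D_j=\det(m_{i+l})_{i,l=0}^j=\prod_{i=0}^jP(Q_i^2),\qquad K_j(u,v)=\sum_{i=0}^jp_i(u)p_i(v),\qquad b_j^2=\frac{P(Q_j^2)}{P(Q_{j-1}^2)}. \]
If $[m_j^-,m_j^+]$ is the range of the $j$th moment given the earlier ones, the $j$th canonical moment is $y_j=(m_j-m_j^-)/(m_j^+-m_j^-)$. We use the following facts for $I=[0,1]$ (Dette and Studden 1997). First,
\begin{equation}
\label{eq:canon}
\begin{gathered}
m_j^+-m_j^-=\prod_{l<j}y_l(1-y_l),\\
m_{2i}-m_{2i}^-=P(Q_i^2),\qquad m_{2i}^+-m_{2i}=\min_pP\{u(1-u)p^2\},
\end{gathered}
\end{equation}
where $p$ is monic of degree $i-1$. Second, with $\zeta_j=(1-y_{j-1})y_j$ and $y_0=\zeta_0=0$, the Jacobi matrix of $P$ has diagonal entries $\zeta_{2i}+\zeta_{2i+1}$, $i\ge0$, and off-diagonal entries $b_i=(\zeta_{2i-1}\zeta_{2i})^{1/2}$.

Define
\[ W(u)=\log h(u)-2\alpha\int\log|u-v|\,h(v)\,dv,\qquad \W_N(m)=\sum_{v:\,Q_N(v)=0}W(v). \]
The function $W$ is continuous and of bounded variation on $I$, since the Hilbert transform of $h$ is in $L^2$. The number of zeros of $Q_N$ below $t$ is the negative index of the form $P\{(u-t)p^2\}$ on polynomials of degree less than $N$. Removing an atom of $P$ changes this form by rank one, and so changes $\W_N$ by $O(1)$. By interlacing, $\W_{N+1}-\W_N=O(1)$ as well.

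\begin{lem}
\label{lem:density}
If $P\sim{\sf DP}(\alpha,H)$, then $m$ has a density $q_N\asymp(1-y_{2N})^{\alpha+1}\bar q_N$ on the interior of the moment space, where
\[ \bar q_N(m)=\kappa^Ne^{\W_N(m)}\frac{D_N^{\alpha-1}}{D_{N-1}^{\alpha+1}}=\kappa^Ne^{\W_N(m)}\frac{P(Q_N^2)^{\alpha-1}}{D_{N-1}^2}. \]
Here $\kappa$ depends only on $(\alpha,I)$, and the implied constants depend only on the total variation of $W$.
\end{lem}

\begin{proof}
An affine change of scale reduces the claim to $I=[0,1]$. For $M>N$ put $\beta=2\alpha/M$. Draw $u_1,\ldots,u_M$ from the density
\[ S_M(W)^{-1}\prod_{i<j}|u_i-u_j|^\beta\prod_ie^{W(u_i)}, \]
and give these points an independent vector of symmetric Dirichlet$(\beta/2)$ weights. Call the resulting measure $P_M$.

By Garc\'ia-Zelada (2019, Corollary~1.3 and Proposition~2.1), the empirical measure of the points obeys a large deviation principle. Its rate at $\xi$ is, up to an additive constant, the entropy of $\xi$ relative to $e^W du$ plus $\alpha$ times the logarithmic energy of $\xi$. This equals the entropy of $\xi$ relative to $H$ plus $\alpha$ times the nonnegative energy of $\xi-H$, again up to a constant. So the empirical measure converges to $H$. Given the points, $P_M$ is a Dirichlet process with precision $\alpha$ centered at their empirical measure. Hence $P_M$ converges in law to ${\sf DP}(\alpha,H)$.

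For fixed $i$, the empirical measure of $M-i$ points with the same $\beta$ also converges to $H$. Its logarithmic potential is bounded above and converges in $L^1(I)$, so
\begin{equation}
\label{eq:ratio}
\frac{S_{M-i+1}(W)}{S_{M-i}(W)}={\sf E}\int e^{W(u)}\prod_{l\le M-i}|u-u_l|^\beta\,du\to\int h=1 .
\end{equation}
With $0$ in place of $W$, Selberg's integral shows that this ratio tends to a positive constant depending only on $\alpha$.

For $W=0$, Killip and Nenciu (2004, Theorem~2 and Proposition~5.3) show that the canonical moments of $P_M$ are independent, with densities proportional to
\[ \{y(1-y)\}^{(M-i)\beta/2}\ \text{ for }y_{2i-1},\qquad y^{(M-i)\beta/2-1}(1-y)^{(M-i-1)\beta/2+1}\ \text{ for }y_{2i}. \]
In particular, $y_{2N+1},y_{2N+2},\ldots$ are the canonical moments of the ensemble with $M-N$ points. For our $W$, this joint density is multiplied by $e^{\mathrm{tr}\,W({\sf J})}S_M(0)/S_M(W)$, where ${\sf J}$ is the Jacobi matrix.

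Replacing $y_{2N}$ by zero changes ${\sf J}$ by rank at most two, so it changes $\mathrm{tr}\,W({\sf J})$ by at most twice the variation of $W$. It also splits ${\sf J}$ into two blocks. The first has the zeros of $Q_N$ as eigenvalues, and the second is the Jacobi matrix of the smaller ensemble. Integrate out the second block, let $M\to\infty$, and use \eqref{eq:ratio}. The density of $(y_1,\ldots,y_{2N})$ under ${\sf DP}(\alpha,H)$ is then within constant factors of
\[ \kappa^Ne^{\W_N}\prod_{i=1}^N\{y_{2i-1}(1-y_{2i-1})\}^\alpha\,y_{2i}^{\alpha-1}(1-y_{2i})^{\alpha+1}. \]
Dividing by the Jacobian $\prod_{j\le2N}(m_j^+-m_j^-)$ and applying \eqref{eq:canon} gives the result.
\end{proof}

\begin{lem}
\label{lem:palm}
Under $\Pi_0$, the joint density of $(\pi,\mu,m)$ at $(w,u,m)$ vanishes unless $wK_N(u,u)<1$, and it is at most $C\bar q_N(m)\{1-wK_N(u,u)\}^{-2}$. The joint density of $(\mu,m)$ is at most
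\[ C\bar q_N(m)/\{b_N^2Y(u)\},\qquad\text{where }Y=p_{N-1}^2+p_N^2. \]
\end{lem}

\begin{proof}
Write $K_j=K_j(u,u)$. The first density is $\alpha(1-w)^{\alpha-1-2N}h(u)$ times $q_N$ evaluated at the moments of $(P-w\delta_u)/(1-w)$. Subtracting $w\delta_u$ multiplies $D_j$ by $1-wK_j$, and $D_N^{\alpha-1}/D_{N-1}^{\alpha+1}$ is homogeneous of degree $\alpha-1-2N$. So the density is at most
\[ C\bar q_N(m)(1-wK_N)^{\alpha-1}(1-wK_{N-1})^{-\alpha-1}, \]
which gives the first claim. In the variable $t=w/(1-wK_{N-1})$, the bound becomes $C\bar q_N(m)\{1-tp_N(u)^2\}^{\alpha-1}$.

An atom of $P$ satisfies $wK_{N+1}\le1$, so $1/t\ge p_N(u)^2+p_{N+1}(u)^2$. By the three-term recurrence this is at least $cb_N^2Y(u)$. Integrating over the permitted range of $t$ gives the second claim.
\end{proof}

\section{The posterior under $\Pi_0$}

Assume (S) throughout this appendix. Rescale and translate so that $\sigma\st=1$ and $\omega$ has mean zero. Choose $\tau$ with $I\subset[-\tau,\tau]$, and write $s=\sigma^2-1$ and $\psi=(1-\pi\st)\psi\st$.

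\subsection{Polynomial inequalities}

Let $\|F\|_E$ be the maximum of $|F|$ on $E$, and let $\|F\|_\rho$ be its maximum on the complex circle $|u|=\rho$. For a polynomial of degree $j\ge1$,
\begin{equation}
\label{eq:poly}
|F(z)|\le e^{jG(z)}\|F\|_E,\qquad\|F'\|_E\le Cj^2\|F\|_E,\qquad\|F\|_E\le Cj^C\psi(|F|).
\end{equation}
The first two are the Bernstein--Walsh and Markov inequalities. The third follows from the second and (S). Since $\omega$ has mean zero, $G(z)=\log(|z|/c_E)+O(|z|^{-2})$.

Every monic $F$ of degree $j$ has $\|F\|_E\ge c_E^j$. If $\|F\|_E=c_E^je^{o(j)}$, the empirical distribution of its zeros tends to $\omega$ (Blatt, Saff and Simkani 1988).

The monic Chebyshev polynomial of $E$ has norm at most $Cc_E^j$ (Widom 1969). Its zeros lie in the convex hull of $E$, with at most one in each gap. Moving such a zero to the nearest point of $E$ at most doubles the norm. We obtain monic polynomials $T_j$ with all zeros in $E$ and
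\begin{equation}
\label{eq:cheb}
\|T_j\|_E\le Cc_E^j,\qquad|T_j(z)|\asymp c_E^je^{jG(z)}
\end{equation}
for $z$ bounded away from $E$. The second relation is Harnack's inequality for the nonnegative harmonic function $\log(Cc_E^j)+jG-\log|T_j|$, which equals $\log C$ at infinity.

Put $B_j=T_j/T_j(\mu\st)$. Then $\|B_j\|_E\le Ce^{-jG_\star}$, and $B_j(u)=1+O(j|u-\mu\st|)$ for complex $u$ with $|u-\mu\st|\le1/j$.

For a large constant $C_1$, fixed below, let $N$ be the largest integer with
\[ c_E^{2N}/\sqrt{(2N)!}\ge n^{-1/2}e^{C_1\sqrt N}. \]
For large $n$ the reverse inequality holds with $C_1+1$. Also $N\sim\log n/(2\log\log n)$, so that $N^N=n^{1/2+o(1)}$ and $C^N=n^{o(1)}$. Set
\[ \Gamma=e^{2NG_\star},\qquad N'=N+\lceil\log^2N\rceil,\qquad\rho=N^{1/4},\qquad\delta_n=N^2/\sqrt n, \]
and note that $\Gamma^{-1}=e_n(G_\star+o(1))$.

\subsection{The likelihood}

Let $\A_s=\exp\{(s/2)\,d^2/du^2\}$ act on polynomials, and define
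\[ \Delta(F)=P(\A_sF)-P\st(F),\qquad x_j=\Delta(u^j)/\sqrt{j!}. \]
Thus
\begin{equation}
\label{eq:invert}
P(F)=(P\st+\Delta)(\A_{-s}F).
\end{equation}
Let $\phi$ be the standard normal density and $\mathit{He}_j$ the monic Hermite polynomials. For small $|s|$, the Hermite expansion gives
\[ f_{P,\sigma}/f\st-1=r_x:=\sum_{j\ge1}x_j\ell_j,\qquad\ell_j=\phi\,\mathit{He}_j/(\sqrt{j!}\,f\st). \]
Write $\|r_x\|$ for the norm in $L^2(f\st)$, and $x^{(j)}$ for $x$ truncated after $j$ coordinates. Let $L_n=\prod_i\{1+r_x(Z_i)\}$ be the likelihood ratio, and put
\[ \Lambda(x)=\sum_ir_x(Z_i)-n\|r_x\|^2/2. \]

We have $|\log(\phi/f\st)(z)|\le\tau|z|+C$. On polynomials of degree at most $8N$, differentiation has norm at most $\sqrt{8N}$ in $L^2(\phi)$. Hence
\[ \int p^2e^{\pm\tau z}\phi=e^{\tau^2/2}\int p(z\pm\tau)^2\phi\le e^{C\sqrt N}\int p^2\phi. \]
Together with the Cauchy--Schwarz inequality for the lower bound, this yields
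\begin{equation}
\label{eq:norms}
e^{-C\sqrt N}|x|\le\|r_x\|\le e^{C\sqrt N}|x|,\qquad x\in\RR^{8N}.
\end{equation}
By Gaussian hypercontractivity, $\ell_j$ has norm at most $C^j$ in $L^4(f\st)$, and unit vectors in the span of $\ell_1,\ldots,\ell_{8N}$ have norm $n^{o(1)}$ there. Finally,
\begin{equation}
\label{eq:trivial}
|x_j|\le2(\tau+\sqrt{|s|j})^j/\sqrt{j!}.
\end{equation}
Let $\bar x_j$ be the right side at $|s|=N^{-1/3}$. Then $\sum_{j>8N}C^j\bar x_j\le n^{-3/5}$ for large $n$.

\begin{lem}
\label{lem:lan}
For any prior, $\int_{|s|>N^{-1/3}}L_n\,d\Pi\le e^{-\sqrt n}$ with probability tending to one. Uniformly over $|s|\le N^{-1/3}$, we have $\log L_n=\Lambda(x^{(8N)})+o_P(1)$ if $\|r_x\|\le3\delta_n$, and $\log L_n\le-N^4/4$ with probability tending to one if $\|r_x\|>\delta_n$.
\end{lem}

\begin{proof}
Let $t=N^{2/5}$. Under $(P,\sigma)$, the probability of $Z_1>t$ is $\exp\{-t^2/2\sigma^2+O(t)\}$. Its true value is $n^{-o(1)}$, and for $|s|>N^{-1/3}$ it differs from the true value by a factor of at least two. By Chernoff's bound, a test based on the number of exceedances has both error probabilities at most $\exp(-n^{1-o(1)})$. Markov's inequality gives the first claim.

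Now take any sequence with $|x_j|\le\bar x_j$ and $\|r_x\|\le3\delta_n$. Expand $r_{x^{(8N)}}$ in an orthonormal basis of the span of $\ell_1,\ldots,\ell_{8N}$. Its coefficients are $O(\delta_n)$, and the remaining terms of $r_x$ are dominated by $\sum_{j>8N}\bar x_j|\ell_j|$. The $L^4$ bounds then show that each of
\[ \sum_i|r_x(Z_i)|^3,\qquad\sum_ir_x(Z_i)^2-n\|r_{x^{(8N)}}\|^2,\qquad\sum_{j>8N}\bar x_j\Bigl|\sum_i\ell_j(Z_i)\Bigr| \]
is $o_P(1)$ uniformly. For the second we use that the empirical Gram matrix of the basis is within $O_P(n^{-1/2+o(1)})$ of the identity, and for the third that the $\ell_j$ have mean zero. Taylor's formula gives the expansion.

The linear part of $\Lambda$ is $\|r_x\|O_P(\sqrt{nN})$ on $\RR^{8N}$. So $\log L_n\le-N^4/4$ when $\|r_x\|=\delta_n$. Since $\log L_n$ is concave in $x$ and vanishes at zero, the bound extends outward.
\end{proof}

We also need to compare some Gaussian integrals. For $x'\in\RR^{2N}$ and $d\le6N$, let $\bar\Lambda_d(x')=\max_{z\in\RR^d}\Lambda(x',z)$, and put $V=\int e^{\Lambda(x')}dx'$. If $\Theta:\RR^{2N}\to\RR^d$ is linear and nonrandom, with norm $e^{O(\sqrt N)}$, then
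\begin{equation}
\label{eq:gauss}
\int e^{\bar\Lambda_d(x')}dx'\le Ve^{Cd\sqrt N+O_P(d)},\qquad\int e^{\Lambda(x',\Theta x')}dx'\ge Ve^{-Cd\sqrt N-O_P(d)}.
\end{equation}
Indeed, by \eqref{eq:norms} the three precision matrices have all their eigenvalues of the form $ne^{O(\sqrt N)}$. They differ by rank at most $2d$, so their determinants agree up to $e^{O(d\sqrt N)}$. The maxima of the three exponents are maxima of $\Lambda$ over subspaces of $\RR^{2N+d}$ of codimension at most $d$. Each falls short of the overall maximum by a nonnegative variable of mean at most $d/2$.

Our unit of measurement will be
\[ \Z=\bar q_N(m\st)\,V\prod_{j\le2N}\sqrt{j!}. \]
By \eqref{eq:norms} and Lemma~\ref{lem:density}, $\log\Z\ge-CN^2\log N$. The two regions discarded in Lemma~\ref{lem:lan} are therefore negligible, even in comparison with $\Z e^{-N^2}$.

\subsection{The null variance}

Call $(P,\sigma)$ \emph{close} if $|s|\le N^{-1/3}$ and $|x_j|\le n^{-1/2}e^{C_0\sqrt N}$ for $j\le2N'$. By \eqref{eq:norms}, we can choose $C_0$, independently of $C_1$, so that the second condition holds whenever $\|r_{x^{(j)}}\|\le4\delta_n$ for some $2N'\le j\le8N$. Along any sequence of close pairs, $P\to P\st$ weakly.

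If $\deg F\le j$ and $N\le j\le8N$, Cauchy's bounds for the coefficients of $F$ give
\begin{equation}
\label{eq:cauchy}
|\Delta(F)|\le C\max_{i\le j}|x_i|\,\sqrt{j!}\,\rho^{-j}\|F\|_\rho .
\end{equation}
Also $\|F\|_\rho\le(\rho/c_E)^je^{C\sqrt N}\|F\|_E$ by \eqref{eq:poly}. So we can fix $C_1$ large enough that every close pair satisfies
\begin{equation}
\label{eq:pin}
|\Delta(F)|\le e^{-2\sqrt N}\|F\|_E,\qquad\deg F\le2N'.
\end{equation}
We also record from \eqref{eq:poly} that, if $|s|\le N^{-5}$ and $\deg F\le j\le8N$, then
\begin{equation}
\label{eq:heat}
\|\A_sF-F\|_E\le CN^4|s|\,\|F\|_E,\qquad|P\st(\A_sF-F)|\le CN^4|s|e^{jG_\star}\|F\|_E.
\end{equation}

\begin{lem}
\label{lem:variance}
Let $(P,\sigma)$ be close.
\begin{itemize}
\item[\rm(a)] If $s\ge0$, then $s\le\Gamma^{-1}e^{-c\log^2N}$, and $|P(F)-P\st(F)|\le e^{-c\log^2N}\|F\|_E$ whenever $\deg F\le2N$.
\item[\rm(b)] If $s<0$ and $1\le J=O(\sqrt N)$, then
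\[ D_{N-1}(P)/D_{N-1}(P\st)\ge\Gamma^{J-1}|s|^{J(J-1)/2}e^{-Jo(N)}. \]
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $s>0$, $B=B_{N'-1}$ and $y(u)=B(u){\sf N}(u\mid v,s)^{1/2}$. This is a combination of Hermite functions of order less than $N'$, so $\int y'^2\le(N'/s)\int y^2$. Heisenberg's inequality gives $s\int y^2\le4N'\int(u-\mu\st)^2y^2$. Integrating over $v\sim P$,
\[ s\,(P\st+\Delta)(B^2)\le4N'(P\st+\Delta)\{(u-\mu\st)^2B^2\}. \]
By \eqref{eq:pin}, the left side is at least $s\pi\st/2$ and the right side is at most $CNe^{-2N'G_\star}$. This bounds $s$. The other claim follows from \eqref{eq:invert}, \eqref{eq:pin} and \eqref{eq:heat}.

(b) Let $\xi\sim{\sf N}(0,|s|)$. By \eqref{eq:invert}, \eqref{eq:pin} and \eqref{eq:poly},
\begin{equation}
\label{eq:smooth}
P(p^2)\ge(1-e^{-\sqrt N})\,{\sf E}\,P\st\{p(\cdot+\xi)^2\},\qquad\deg p\le N.
\end{equation}
The expectation dominates the sum of the two quadratic forms
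\[ {\sf U}(p)={\sf E}\bigl[\psi\{p(\cdot+\xi)^2\};\,|\xi|\le N^{-1/10}\bigr],\qquad{\sf V}(p)=\pi\st{\sf E}\bigl[p(\mu\st+\xi)^2;\,|\xi|\le|s|^{1/2}/N\bigr]. \]
Consider them on polynomials of degree less than $N$. Translation preserves Hankel determinants and $\log\det$ is concave, so $\det{\sf U}\ge\{1-o(1)\}D_{N-1}(\psi)$.

By interlacing, $\det({\sf U}+{\sf V})/\det{\sf U}$ is at least the ratio of the determinants of ${\sf V}$ and ${\sf U}$ on any subspace. Take the subspace with basis $(u-\mu\st)^iB_{N-J}$, $0\le i<J$. On it, ${\sf U}$ has determinant at most $(\Gamma^{-1}e^{o(N)})^J$, by Hadamard's inequality, \eqref{eq:poly} and continuity of $G$. On the range of $\xi$ in ${\sf V}$, the factor $B_{N-J}$ is comparable to one and $\xi$ is nearly uniform. So ${\sf V}$ has determinant at least $(c/N)^{J^2}|s|^{J(J-1)/2}$, by comparison with the Hankel determinant of a uniform law.

It remains to note that $D_{N-1}(P\st)/D_{N-1}(\psi)=1+\pi\st\max_pp(\mu\st)^2/\psi(p^2)\le N^C\Gamma$.
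\end{proof}

The next lemma shows that, when $|s|$ is small, only $o(\sqrt N)$ further moments can affect the likelihood.

\begin{lem}
\label{lem:tail}
Fix $\gamma>0$. The following hold uniformly over close pairs with $|s|\le e^{-\gamma\sqrt N}$.
\begin{itemize}
\item[\rm(a)] $|x_j|\le n^{-1/2}e^{C\sqrt N}N^{-(j-2N)/4}$ for $2N<j\le8N$.
\item[\rm(b)] For each fixed compact $U\subset I$,
\[ P\{u\in U:|u-\mu\st|>N^{-2}\}\le\exp\{-2N\min\nolimits_UG+o(N)\}. \]
\item[\rm(c)] $b_N\ge e^{-o(N)}$, $\W_N(m)=N\omega(W)+o(N)$, and
\[ \bar q_N(m)\le\bar q_N(m\st)\,e^{o(N)}\min\{1,(\Gamma|s|)^{-2}\}. \]
\end{itemize}
\end{lem}

\begin{proof}
Let $E'$ be the union of $E$ and the complex disc of radius $e^{-\gamma\sqrt N/3}$ about $\mu\st$. By the Markov and Bernstein inequalities, $\A_{\pm s}$ has norm at most two on polynomials of degree at most $8N$, in each of $\|\cdot\|_E$, $\|\cdot\|_{E'}$ and $\|\cdot\|_\rho$.

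Let $R=(u-\mu\st)^JT_{N-J}$, where $J=\lceil C\sqrt N\rceil$ with $C$ large. By \eqref{eq:cheb}, $\|R\|_{E'}\le c_E^Ne^{C\sqrt N}$, and $|R|=\rho^Ne^{O(\sqrt N)}$ on the circle of radius $\rho$. By \eqref{eq:invert} and \eqref{eq:pin},
\begin{equation}
\label{eq:R}
P(R^2)\le c_E^{2N}e^{C\sqrt N},
\end{equation}
and the same bound holds for $R/(u-\mu\st)$.

For (a), divide $\A_su^j=R^2S+F_0$, with $\deg F_0<2N$. The quotient $S$ is the polynomial part of the Laurent series of $\A_su^j/R^2$. Hence $\|S\|_\rho\le e^{C\sqrt N}\rho^{j-2N}$ and $\|F_0\|_\rho\le e^{C\sqrt N}\rho^j$. Now
\[ \Delta(u^j)=\Delta(\A_{-s}F_0)+P(R^2S)-P\st\{\A_{-s}(R^2S)\}. \]
Each term is at most $c_E^{2N}e^{C\sqrt N}\rho^{j-2N}$ in absolute value, by \eqref{eq:cauchy}, \eqref{eq:R} and the bound on $\|R\|_{E'}$, respectively. Divide by $\sqrt{j!}$ and use the definition of $N$.

Part (b) is trivial if $U$ meets $E$. Otherwise it follows from \eqref{eq:R} and the lower bound for $|T_{N-J}|$ in \eqref{eq:cheb}.

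For (c), we have $P(p^2)\ge\psi(p^2)/2$ for $\deg p\le N$. This follows from Lemma~\ref{lem:variance}(a) if $s\ge0$, and from \eqref{eq:smooth} and \eqref{eq:heat} if $s<0$. With \eqref{eq:R}, it shows that $P(Q_{N-1}^2)$, $P(Q_N^2)$ and $\|Q_N\|_E^2$ are all $c_E^{2N}e^{O(\sqrt N)}$. This gives the bound on $b_N$ and the convergence of the zero distribution of $Q_N$ to $\omega$. The same conclusions hold for $P\st$. The last claim now follows from Lemma~\ref{lem:variance}, with $J=1$ and $J=2$ in part (b).
\end{proof}

The constant $\gamma$ will be fixed in the proof of Proposition~\ref{prop:ref}. Given $\gamma$, Lemma~\ref{lem:tail}(a) and \eqref{eq:norms} let us choose an even integer $d\asymp\sqrt N/\log N$ such that, with $k=2N+d$,
\[ \|r_x-r_{x^{(k)}}\|\le n^{-1/2}N^{-3} \]
for all pairs covered by that lemma. Note that $d\sqrt N=o(N)$. Define
\[ \G=\{|s|\le e^{-\gamma\sqrt N},\ \|r_{x^{(k)}}\|\le2\delta_n\}. \]
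This event depends only on $\sigma$ and the first $k$ moments of $P$. Its members are close, and it contains every pair with $|s|\le e^{-\gamma\sqrt N}$ and $\|r_x\|\le\delta_n$. By Lemma~\ref{lem:lan},
\begin{equation}
\label{eq:onG}
\log L_n=\Lambda(x^{(k)})+o_P(1)\quad\text{uniformly on }\G.
\end{equation}

\subsection{A lower bound for the marginal likelihood}

\begin{lem}
\label{lem:evidence}
Uniformly over $|s|\le\Gamma^{-1}e^{-\sqrt N}$, $v\in I$ and $0\le w\le e^{-2NG(v)-\sqrt N}$, the integral of $L_n$ at $P=w\delta_v+(1-w)\Psi$ over $\Psi\sim{\sf DP}(\alpha,H)$ is at least $\Z e^{-o_P(N)}$. The bound is also uniform over the base densities of Section~\ref{S:moving}, each with its own $\Z$.
\end{lem}

\begin{proof}
Parametrize the first $k$ moments of $\Psi$ by $x'=x^{(2N)}$ and
\[ z_l=c_E^{-2N}\Delta(u^lT_N^2),\qquad1\le l\le d. \]
This is a triangular affine change of variables, with Jacobian $(1-w)^{-k}c_E^{2Nd}\prod_{j\le2N}\sqrt{j!}$. Dividing $u^j$ by $uT_N^2$, as in the preceding proof, gives $x^{(k)}=(x',\Theta x'+\Theta'z)$. Here $\Theta$ and $\sqrt n\,\Theta'$ are nonrandom linear maps of norm at most $e^{C\sqrt N}$, free of $(s,v,w)$.

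Restrict to the region
\[ \|r_{(x',\Theta x')}\|\le\delta_n,\qquad\max_l|z_l|\le e^{-C_2\sqrt N}. \]
Take $C_2\ge2$ so large that $z$ contributes at most $n^{-1/2}N^{-3}$ to $\|r_{x^{(k)}}\|$. The conditions defining $\G$ then hold, and so does \eqref{eq:pin}.

Let $\deg F\le k$ and divide $F=uT_N^2S+F_0$, with $\deg F_0\le2N$. By \eqref{eq:poly} and \eqref{eq:cheb} on the circle of radius $\tau+1$, the coefficients of $S$ are at most $C^dc_E^{-2N}\|F\|_E$. Hence $\|F_0\|_E\le C^d\|F\|_E$, and $|\Delta(F)|\le e^{-\sqrt N}\|F\|_E$. The moments prescribed for $\Psi$ satisfy
\[ (1-w)\Psi(F)=(P\st+\Delta)(\A_{-s}F)-wF(v). \]
By \eqref{eq:heat} and \eqref{eq:poly}, it follows that $|\Psi(F)-P\st(F)|\le e^{-\sqrt N/2}P\st(F)$ whenever $F\ge0$ on $I$. So these moments lie in the interior of the moment space, and their Hankel determinants are $1+o(1)$ times those of $P\st$.

For $N\le i\le k/2$, we have $\Psi(Q_i^2)=c_E^{2i}N^{O(1)}$, by \eqref{eq:poly} and comparison with $(u-\mu\st)T_{i-1}$. By \eqref{eq:canon} and \eqref{eq:poly}, $1-y_k\ge N^{-C}$. As before, $\W_{k/2}=N\omega(W)+o(N)$. Lemma~\ref{lem:density} now gives
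\[ q_{k/2}\ge\bar q_N(m\st)\,c_E^{-2Nd}\,e^{-o(N)} \]
throughout the region, since $d^2=o(N)$.

The factor $c_E^{-2Nd}$ cancels against the Jacobian, and the range of $z$ has volume $e^{-o(N)}$. The likelihood is $\exp\{\Lambda(x',\Theta x')+o_P(1)\}$. As a function of $x'$, this Gaussian has center and spread $O_P(\sqrt{N/n})$ in the norm $\|r_{(x',\Theta x')}\|$, so the restriction on $x'$ costs a factor $1-o_P(1)$. Apply \eqref{eq:gauss}.

The uniformity in $h$ holds because the corresponding functions $W$ have uniformly bounded variation and form a compact subset of $C(I)$.
\end{proof}

\subsection{The null atom is not split}

\begin{lem}
\label{lem:atom}
Fix $0<\epsilon<1/20$. Let $m$ be the first $2N$ moments of a close pair with $|s|\le\Gamma^{\epsilon-1}$. Under $\Pi_0$, the density of the moments at $m$, restricted to the event
\[ |\mu-\mu\st|\le N^{-2},\qquad\max(|\mu-\mu\st|,|\pi-\pi\st|)>\Gamma^{10\epsilon-1}, \]
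is at most $\bar q_N(m)\Gamma^{-\epsilon}e^{o(N)}$.
\end{lem}

\begin{proof}
Put $\eta=\Gamma^{3\epsilon-1}$ and $t=\Gamma^{4\epsilon-1}$. Let $\deg p\le N$. By \eqref{eq:invert}, \eqref{eq:pin} and \eqref{eq:poly},
\[ P(p^2)=\{1+o(1)\}\psi(p^2)+\pi\st(p^2-sp'^2-spp'')(\mu\st), \]
because the terms of higher order in $s$ are at most $N^Cs^2\Gamma\psi(p^2)$. Within distance $1/N$ of $\mu\st$, both $p'^2$ and $p''^2$ are at most $N^C\Gamma\psi(p^2)$. So $-sp'(\mu\st)^2\ge-o(1)\psi(p^2)$, trivially if $s<0$ and by Lemma~\ref{lem:variance}(a) otherwise. Also $|spp''|(\mu\st)\le\psi(p^2)/4+\eta\,p(\mu\st)^2$. Therefore, with $B=B_{N-2}$,
\begin{equation}
\label{eq:form}
P(p^2)\ge(\pi\st-\eta)p(\mu\st)^2+\psi(p^2)/2,\qquad P(B^2)\le\pi\st+\eta.
\end{equation}
These inequalities involve only $m$. Since $K_j(u,u)=\max_{\deg p\le j}p(u)^2/P(p^2)$, they give
\begin{equation}
\label{eq:leak}
K_j(\mu\st,\mu\st)=1/\pi\st+O(\eta)\quad(N-2\le j\le N),\qquad Y(\mu\st)=O(\eta).
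\end{equation}

First consider $(\pi,\mu)=(w,u)$ with $|u-\mu\st|\le t$. Then $|p(u)-p(\mu\st)|^2\le N^Ct^2\Gamma\psi(p^2)$. So \eqref{eq:form} and the Cauchy--Schwarz inequality give $K_N(u,u)\le1/\pi\st+\Gamma^{9\epsilon-1}$. Values $w>\pi\st+\Gamma^{10\epsilon-1}$ are impossible, since $wB(u)^2\le P(B^2)$. For $w<\pi\st-\Gamma^{10\epsilon-1}$, we have $1-wK_N(u,u)\ge(\pi\st-w)/2$. By Lemma~\ref{lem:palm}, this range contributes at most
\[ C\bar q_N(m)\,t\,\Gamma^{1-10\epsilon}=C\bar q_N(m)\Gamma^{-6\epsilon}. \]

Next consider $t<|u-\mu\st|\le N^{-2}$, where $B(u)\ge3/4$. Let $\chi(u)=\pi\st K_{N-1}(u,\mu\st)$. By the reproducing property, \eqref{eq:form} and \eqref{eq:leak},
\[ P\{(\chi-B)^2\}=(\pi\st)^2K_{N-1}(\mu\st,\mu\st)-2\pi\st+P(B^2)=O(\eta). \]
So the part of this range where $\chi<1/2$ has $P$-mass $O(\eta)$. Since $\mu\sim P$ given $P$, it contributes $O(\eta)\bar q_N(m)$.

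Where $\chi\ge1/2$, we use the Christoffel--Darboux formula
\[ (u-\mu\st)K_{N-1}(u,\mu\st)=b_N\{p_N(u)p_{N-1}(\mu\st)-p_{N-1}(u)p_N(\mu\st)\}. \]
With \eqref{eq:leak} and $b_N\le\tau$, it gives $Y(u)\ge c(u-\mu\st)^2/\eta$. By Lemmas~\ref{lem:palm} and~\ref{lem:tail}(c), this part contributes at most $\bar q_N(m)e^{o(N)}\eta/t=\bar q_N(m)\Gamma^{-\epsilon}e^{o(N)}$.
\end{proof}

\begin{prop}
\label{prop:ref}
Let $U_0$ be a closed neighborhood of $\mu\st$ disjoint from $E$, and let $0<\delta<G_\star$. If $\gamma$ is small enough, then $\int L_n\,d\Pi_0=\Z\Gamma^{-1}e^{o_P(N)}$. Moreover, for some $c>0$, with probability tending to one,
\[ \int_{\G^c}L_n\,d\Pi_0\le\Z e^{-N^{3/2}},\qquad\Pi_0\bigl(\{\mu\in U_0\}\setminus B_n(\delta)\mid Z\bigr)\le e^{-cN}. \]
\end{prop}

\begin{proof}
Under $\Pi_0$, $P$ is a Dirichlet process. So Lemma~\ref{lem:evidence} with $w=0$, integrated over $s$, gives the lower bound $\Z\Gamma^{-1}e^{-o_P(N)}$.

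For the upper bounds, note that for fixed $s$ the map from $m$ to $x'=x^{(2N)}$ is affine, with $dm=\prod_{j\le2N}\sqrt{j!}\,dx'$.

Consider $\G^c$. By Lemma~\ref{lem:lan}, we need only treat pairs with $\|r_x\|\le\delta_n$ and $e^{-\gamma\sqrt N}<|s|\le N^{-1/3}$. These are close, so $s<0$ by Lemma~\ref{lem:variance}(a). Part (b) of that lemma, with $J=\lfloor2G_\star\sqrt N/\gamma\rfloor$, gives
\[ \log\{D_{N-1}(P)/D_{N-1}(P\st)\}\ge\{2G_\star^2/\gamma-o(1)\}N^{3/2}. \]
The other factors in $\bar q_N$ are $e^{O(N)}$, by \eqref{eq:smooth}. Bound $\log L_n$ by $\bar\Lambda_{6N}(x')+o_P(1)$ and apply \eqref{eq:gauss}. The contribution is at most $\Z\exp\{(C-3G_\star^2/\gamma)N^{3/2}\}$ with probability tending to one, where $C$ does not depend on $\gamma$. A small $\gamma$ gives the stated bound.

On $\G$ we have instead $\log L_n\le\bar\Lambda_d(x')+o_P(1)$, and \eqref{eq:gauss} loses only $e^{o_P(N)}$. By Lemma~\ref{lem:tail}(c), the integral over $\G$ is at most
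\[ \Z e^{o_P(N)}\int\min\{1,(\Gamma|s|)^{-2}\}\,ds=\Z\Gamma^{-1}e^{o_P(N)}. \]
Restricting to $|s|>\Gamma^{\epsilon-1}$ gains a factor $\Gamma^{-\epsilon}$. For $|s|\le\Gamma^{\epsilon-1}$, restricting to the event in Lemma~\ref{lem:atom} gains the same factor. Finally, given $(P,\sigma)\in\G$, the event that $\mu\in U_0$ and $|\mu-\mu\st|>N^{-2}$ has probability at most $e^{-cN}$, by Lemma~\ref{lem:tail}(b). Choosing $\epsilon<1/20$ with $10\epsilon G_\star<\delta$ completes the proof.
\end{proof}

\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
Schwartz's (1965) theorem states that the posterior is weakly consistent at any density whose Kullback--Leibler neighborhoods have positive prior mass. This applies to both $\Pi$ and $\Pi_0$, since the divergence is continuous in $(P,\sigma)$. The parameter space is compact. The map $(P,\sigma)\mapsto f_{P,\sigma}$ is continuous, and it is one-to-one because a Gaussian convolution cannot have compact support. So both posteriors concentrate on weak neighborhoods of $(P\st,\sigma\st)$.

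Put $\bar\pi=(1+\pi\st)/2$. It follows that $\Pi(\pi>\bar\pi\mid Z)\to0$. Outside any neighborhood of $\mu\st$, the largest atom of $P$ tends to zero. Since $(\pi,\mu)$ is a size-biased atom under $\Pi_0$, we get $\Pi_0(\pi<\eta'\mid Z)\ge1-\pi\st-o_P(1)$ for every $\eta'>0$.By \eqref{eq:weight}, for $\eta'\le\eta$, with probability tending to one,
\[ \frac{\Pi(\eta\le\pi\le\bar\pi\mid Z)}{\Pi(\pi<\eta'\mid Z)}\le C\,\frac{\sup_{[\eta,\bar\pi]}g}{\inf_{(0,\eta')}g}. \]
If $g(0+)=\infty$, the right side tends to zero with $\eta'$. If $0<g(0+)<\infty$, it is bounded uniformly in $\eta'\le\eta\le\bar\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By weak consistency, the law of $\mu$ under $\Pi_0(\cdot\mid Z)$ converges to $P\st$, and $\pi\to0$ on $\{\mu\notin U_0\}$. By Proposition~\ref{prop:ref}, the event $\{\mu\in U_0\}$ asymptotically coincides with $B_n(\delta)$. Hence the law of $(\pi,\mu)$ converges to
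\[ \pi\st\delta_{(\pi\st,\mu\st)}+(1-\pi\st)\,\delta_0\otimes\Psi\st, \]
and the first component is carried by $B_n(\delta)$. Now reweight by $\Phi$. It is bounded and continuous on $[0,\bar\pi]\times I$, and $\{\pi>\bar\pi\}$ is negligible under both posteriors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the notation of Appendix~B, with $s=\sigma_n^2-1$. Let $j=\lceil2(1+\epsilon)N\rceil$, where $0<\epsilon<\min(1,\delta/G_\star)$. On polynomials of degree at most $j$, consider the functional
\[ F\mapsto P\st(\A_{-s}F)-\pi_nF(\mu_n)-\psi(F). \]
By \eqref{eq:poly} and \eqref{eq:heat}, its absolute value is at most $N^Ce_n(G_\star+\delta)e^{jG_\star}\psi(|F|)=o(1)\psi(|F|)$. By the Hahn--Banach theorem it equals $\psi(\chi_nF)$, for some $\chi_n$ with $\sup|\chi_n|\to0$.

Define $(1-\pi_n)\psi_n=(1+\chi_n)\psi$. Taking $F=1$ shows that $\psi_n$ is a probability density. The new parameters have $x_1=\cdots=x_j=0$, so by \eqref{eq:trivial},
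\[ \|r_x\|\le\sum_{i>j}C^i|x_i|\le n^{-(1+\epsilon)/2+o(1)}. \]
The chi-square divergence between the two laws of $Z$ is $(1+\|r_x\|^2)^n-1$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moving}]
Let $\Pi_0$ have the fixed base density $h=h_{\mu\st,\sigma\st}$. By Lemma~\ref{lem:density}, the ratio of the densities of $(\pi,\mu,\sigma,m_1,\ldots,m_{2j})$ under $\Pi$ and $\Pi_0$ is within constant factors of
\[ \Phi(\pi,\mu)\exp\{\W_j^{\mu,\sigma}(m)-\W_j(m)\}, \]
where $\W_j^{\mu,\sigma}$ is formed from $h_{\mu,\sigma}$. Here we use that $\kappa$ does not depend on the base density, and that passing from $\Psi$ to $P$ changes $\W_j$ by $O(1)$.

Close pairs have $\pi\le\bar\pi$, so for them this ratio is at most $e^{CN}$ when $j=N$. The bound for $\G^c$ in Proposition~\ref{prop:ref} used only the density of $(\sigma,m_1,\ldots,m_{2N})$ and Lemma~\ref{lem:lan}. It therefore holds for $\Pi$, up to the factor $e^{CN}$.

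On $\G$, take $j=k/2$. Lemma~\ref{lem:tail}(c) applies uniformly over the base densities. For $h_{\mu,\sigma\st}$, Fubini's theorem gives $\omega(W)=\F(\mu)-2\alpha\log c_E$, and $\sigma\to\sigma\st$ on $\G$. So the ratio is
\begin{equation}
\label{eq:tilt}
\pi^{a-1}\exp\bigl[N\{\F(\mu)-\F(\mu\st)\}+o(N)\bigr].
\end{equation}
By \eqref{eq:onG}, the posterior of $(\pi,\mu,\sigma)$ on $\G$ is thus that under $\Pi_0$ reweighted by \eqref{eq:tilt}. We call the integral of \eqref{eq:tilt} over an event in $\G$, against $\Pi_0(\cdot\mid Z)$, the weight of that event.

(a) The weight of $B_n(\delta)$ is $e^{o_P(N)}$. Shrink $U_0$ until $\F\le\F(\mu\st)+c/2$ on it, where $c$ is the constant in Proposition~\ref{prop:ref}. Then $\{\mu\in U_0\}\setminus B_n(\delta)$ has exponentially small weight.

Cover the rest of $I$ by finitely many closed intervals $U$ that omit $\mu\st$ and satisfy $\max_U\F-2a\min_UG<\F(\mu\st)$. Since $a\ge1$, the conditional mean of $\pi^{a-1}1\{\mu\in U\}$ given $P$ is at most $P(U)^a$. By Lemma~\ref{lem:tail}(b), each event $\{\mu\in U\}$ has exponentially small weight too.

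(b) On $\G$, an atom of mass greater than $\eta$ lies within $o(1)$ of $\mu\st$. So the integral of $L_n\,d\Pi$ over $\{\pi>\eta\}$ is at most $\Z\Gamma^{-1}e^{o_P(N)}$.

Let $\mu^\circ$ attain the maximum in \eqref{eq:F}. Apply Lemma~\ref{lem:evidence} with base density $h_{\mu,\sigma}$, and integrate over
\[ |\mu-\mu^\circ|\le1/N,\qquad|s|\le\Gamma^{-1}e^{-\sqrt N},\qquad\pi\le e^{-2NG(\mu)-\sqrt N}. \]
This gives $\int L_n\,d\Pi\ge\Z\Gamma^{-1}\exp[N\{\F^\circ-\F(\mu\st)\}-o_P(N)]$, which is exponentially larger.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
The integrand defining $\fdrhat(z)$ is bounded. It is continuous in $(\pi,\mu,\sigma,P)$, and at most $C\pi$, uniformly for $z$ in a compact set. Its limit therefore follows from the theorems and the weak convergence of $P$ to $P\st$. The function $\fdr\st$ is analytic and nonconstant, so it equals the threshold only on a set of measure zero. The statements about the test follow from the law of large numbers.
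\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ascolani, F. (2026), ``Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures,'' arXiv:2606.29109.

Blatt, H.-P., Saff, E. B., and Simkani, M. (1988), ``Jentzsch--Szeg\H o type theorems for the zeros of best approximants,'' \emph{J. London Math. Soc.}, 38, 307--316.

Bogdan, M., Ghosh, J. K., and Tokdar, S. T. (2008), ``A comparison of the Benjamini--Hochberg procedure with some Bayesian rules for multiple testing,'' \emph{IMS Collections}, 1, 211--230.

Cai, T. T. and Jin, J. (2010), ``Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing,'' \emph{Ann. Statist.}, 38, 100--145.

Dette, H. and Studden, W. J. (1997), \emph{The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis}, Wiley.

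Diaconis, P. and Freedman, D. (1986), ``On the consistency of Bayes estimates,'' \emph{Ann. Statist.}, 14, 1--26.

Efron, B. (2004), ``Large-scale simultaneous hypothesis testing: the choice of a null hypothesis,'' \emph{J. Amer. Statist. Assoc.}, 99, 96--104.

Efron, B. (2008), ``Microarrays, empirical Bayes and the two-groups model,'' \emph{Statist. Sci.}, 23, 1--22.

Garc\'ia-Zelada, D. (2019), ``A large deviation principle for empirical measures on Polish spaces: application to singular Gibbs measures on manifolds,'' \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 55; arXiv:1703.02680.

Ghosal, S., Roy, A., and Tang, Y. (2008), ``Posterior consistency of Dirichlet mixtures of beta densities in estimating positive false discovery rates,'' \emph{IMS Collections}, 1; arXiv:0805.2264.

Ghosal, S. and van der Vaart, A. W. (2001), ``Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities,'' \emph{Ann. Statist.}, 29, 1233--1263.

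Killip, R. and Nenciu, I. (2004), ``Matrix models for circular ensembles,'' \emph{Int. Math. Res. Not.}, 2004, 2665--2701.

``Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates'' (2026), arXiv:2612.13478.

Martin, R. and Tokdar, S. T. (2012), ``A nonparametric empirical Bayes framework for large-scale multiple testing,'' \emph{Biostatistics}, 13, 427--439; arXiv:1106.3885.

Nakano, F., Trinh, H. D., and Trinh, K. D. (2026), ``The spectral measures of random Jacobi matrices related to beta ensembles at high temperature and Dirichlet processes,'' arXiv:2601.13674.

Nguyen, X. (2013), ``Convergence of latent mixing measures in finite and infinite mixture models,'' \emph{Ann. Statist.}, 41, 370--400.

Schwartz, L. (1965), ``On Bayes procedures,'' \emph{Z. Wahrsch. Verw. Gebiete}, 4, 10--26.

Sethuraman, J. (1994), ``A constructive definition of Dirichlet priors,'' \emph{Statist. Sinica}, 4, 639--650.

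Widom, H. (1969), ``Extremal polynomials associated with a system of curves in the complex plane,'' \emph{Adv. Math.}, 3, 127--232.
\par}

\end{document}
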